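# Exact Inference at a Random Bias: A Cube-Root Limit to Generalization from One Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Collective stability explains how a structured predictor can generalize from a single large example, but exact MAP and marginal inference are not collectively stable in general. We determine how much of the guarantee survives when the generalization gap is averaged over a range of label biases. Consider pairwise models with one symmetric interaction table, bounded inputs, independent sites and graphs of bounded degree, where both bounds are sufficiently large constants. For $m$ examples of size $n$, the worst-case averaged gap in Hamming loss has exactly one of three orders. It is $(mn)^{-1/2}$ if the table does not couple the labels, and $m^{-1/2}n^{-1/3}$ if it couples them and is supermodular in some label order. For every other table, including the three-label Potts model, it is $m^{-1/2}$. The cube-root upper bound extends to bounded attractive templated models and weakly dependent data. It also holds uniformly over the weights, at the cost of an additive term.

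## 1. Introduction

A structured predictor labels many related variables at once, and its training set is often one network or a few images. London et al. (2013) proposed to explain generalization in this setting through *collective stability*: changing one input should move the whole prediction by $\mathrm{O}(1)$ in the 1-norm. For templated models with strongly convex inference, they state a rate of $\mathrm{O}(\sqrt{\ln n/(mn)})$. They also observe that discrete MAP inference falls outside their analysis, because one input can flip every label. Exact marginal inference has the same defect near a phase transition.

This instability might be an accident of the weights. A global flip requires two distant labelings to be nearly tied, and a small change to a label's bias ought to break the tie. So suppose that we train a model, perturb its bias once at random, and deploy the resulting deterministic predictor. Does its training loss match its risk at the square-root rate?

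We show that, in the worst case over graphs, the answer is no for every symmetric pairwise interaction that couples the labels. We also find the rate that does hold. The paper has three parts.

- **A cube-root guarantee.** Take a bounded attractive templated model and weakly dependent data. On an interval of biases of length $\sigma$, the expected gap averages $\mathrm{O}(m^{-1/2}(\sigma^2n)^{-1/3})$. The biases at which the expected one-example gap exceeds $\epsilon$ have measure $\mathrm{O}((\epsilon^3n)^{-1/2})$. No margin, strong convexity or correlation decay in the model is assumed (Theorem 2).
- **A matching example.** For $\sigma\gtrsim n^{-1/2}$, both bounds are attained by every supermodular table that couples the labels, with independent sites on a graph of bounded degree. No other estimator of the risk has a better worst-case averaged error. For one binary table, the gap has this size even with i.i.d. sites (Theorem 3).
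- **The boundary.** If no label order makes the table supermodular, there is an instance whose one-example gap is constant throughout a box of biases (Theorem 4).

Together these give the classification in the abstract (Theorem 5).

## 2. Preliminaries

An example is $\mathbf Z=(Z_i)_{i=1}^n$, where the *site* $Z_i=(X_i,Y_i)$ has a label in $\mathcal Y=\{0,\dots,k-1\}$, $k\ge2$. All functions are assumed measurable.

Given an energy $E:\mathcal Y^n\to\mathbb R$, *marginal inference* forms the distribution proportional to $e^{E}$. *MAP inference* forms the point mass at the lexicographically first maximizer of $E$. In either case the prediction $h_i$ is the marginal of $y_i$ under this *output distribution*. Every result below holds for both forms of inference.

A loss $\ell(y,\hat y)$ takes values in $[0,1]$ and is $\lambda$-Lipschitz in $\hat y$ under the 1-norm. Our lower bounds use the *Hamming loss* $1-\hat y^{\,y}$, the probability assigned to wrong labels. Put
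$$L(h,\mathbf Z)=\frac1n\sum_{i}\ell(Y_i,h_i(\mathbf X)),\qquad \overline L(h)=\mathbb E\,L(h,\mathbf Z).$$
For $m$ independent examples, $\mathrm{gap}_m(h)$ is their average loss minus $\overline L(h)$.

A *templated model* has energy $E_{\mathbf w}(\mathbf x,\mathbf y)=\sum_q\langle\mathbf w,f_q(\mathbf x_q,\mathbf y_q)\rangle$. The sum runs over cliques, and cliques with the same template share a feature function. We adopt the boundedness conditions of London et al. (2013). The weights lie in a set $\mathcal W\subseteq\mathbb R^d$ with $\|\mathbf w\|_2\le R$, and $\|f_q\|_2\le B$. Each clique has at most $r$ nodes, and each node is in at most $Q$ cliques.

**Definition 1.** An energy is *supermodular* if $E(\mathbf y\vee\mathbf y')+E(\mathbf y\wedge\mathbf y')\ge E(\mathbf y)+E(\mathbf y')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. A templated model is *attractive* if $E_{\mathbf w}(\mathbf x,\cdot)$ is supermodular for all $\mathbf w\in\mathcal W$ and all $\mathbf x$.

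Write $|\mathbf y|=\sum_iy_i$. The predictor $h^{\mathbf w,t}$ performs inference on $E_{\mathbf w}(\mathbf x,\mathbf y)+t|\mathbf y|$, and we call $t$ its *bias*. The vector $\mathbf w$ may contain a learned bias of its own, which $t$ then perturbs.

## 3. Related Work

London et al. (2014) weaken uniform stability to stability with high probability, and Boll & Schnörr (2023) assume bounded oscillations of the loss on a set of good inputs. London et al. (2016) bound the risk of MAP inference by an empirical surrogate loss, which does not control the difference between training and test Hamming loss. Cortes et al. (2016) and Bello et al. (2019) give upper and lower bounds that decay with the number of examples.

Self-averaging at a typical external field is a classical theme in statistical physics. Chatterjee (2015) and Barbier et al. (2020) treat ferromagnets. The usual argument takes a difference quotient of a convex free energy whose fluctuations have order $n^{-1/2}$. A step $u$ gives error $u+n^{-1/2}/u$, hence $n^{-1/4}$ for the magnetization. We improve this to $n^{-1/3}$ for attractive models, cover nonlinear losses, and show that the exponent is optimal. To our knowledge, the sharp exponent and the classification are new.

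Several ingredients are borrowed. Lemma 3 applies the principle of Crandall & Tartar (1980) that maps preserving order and integrals are $L^1$-nonexpansive. For MAP inference, it is closely related to the theory of parametric cuts (Topkis, 1978; Chambolle & Darbon, 2009). Cube roots are familiar from the estimation of monotone functions (Birgé, 1987). Our shift arguments follow Chatterjee (2019) and the methods of Le Cam and Assouad (Tsybakov, 2009). Random selection between two tied phases appears in Külske (1997).

Tables that are supermodular after reordering admit MAP inference by minimum cuts (Schlesinger, 2007). Lemma 6 is a special case of the theory of valued constraints (Cohen et al., 2008; Kolmogorov & Živný, 2013), and we include a short proof.

## 4. Concentration Inequalities

For $i<j$, let $\eta_{i,j}$ be the largest total variation distance between the laws of $\mathbf Z_{j:n}$ given two values of $\mathbf Z_{1:i}$ that differ only at $i$. Put $\theta=\max_i(1+\sum_{j>i}\eta_{i,j})$, which is $\|\mathbf\Theta^\pi_n\|_\infty$ in the notation of London et al. Independent sites have $\theta=1$, and concatenating independent examples does not change $\theta$.

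**Theorem 1** (Kontorovich & Ramanan, 2008, as stated in London et al., 2013, Theorem 1). *If changing one site changes $F$ by at most $c/n$, then*
$$\mathbb P\{F(\mathbf Z)-\mathbb EF(\mathbf Z)\ge\epsilon\}\le\exp\big(-2n\epsilon^2/(c\theta)^2\big).$$

Integrating both tails gives $\operatorname{Var}F\le(c\theta)^2/n$. The next lemma converts such a bound on integrals of a monotone curve into a bound on its values.

**Lemma 1.** *Let $f$ be a random nondecreasing function from a bounded interval $I$ to $[0,1]$. Suppose that $\operatorname{Var}\int_I\varphi f\le v^2$ for every fixed $\varphi:I\to[-1,1]$. Then $\{t:\operatorname{sd}f(t)>\epsilon\}$ has measure at most $11v\epsilon^{-3/2}$.*

*Proof.* Given disjoint intervals $J$, let $\varphi$ take a uniformly random sign on each and vanish elsewhere. Averaging the hypothesis over the signs gives
$$\sum_J\operatorname{Var}\int_Jf\le v^2.\tag{1}$$

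We may assume $\epsilon\le1$. Split $I$ into at most $3/\epsilon$ intervals, on each of which $\mathbb Ef$ varies by at most $\epsilon/2$. Call $t$ bad if $\operatorname{sd}f(t)>\epsilon$, and let $\tau_l$ be the measure of the bad points in interval $l$.

If $\tau_l>0$, some bad $t$ is at distance at least $\tau_l/3$ from both ends of that interval. Let $U^-$ and $U^+$ be the averages of $f$ over $(t-\tau_l/3,t)$ and $(t,t+\tau_l/3)$. Then $U^-\le f(t)\le U^+$, and both $\mathbb EU^\pm$ are within $\epsilon/2$ of $\mathbb Ef(t)$. Therefore
$$\epsilon<\operatorname{sd}f(t)\le\epsilon/2+(\operatorname{Var}U^-+\operatorname{Var}U^+)^{1/2}.$$
These two subintervals contribute at least $(\tau_l\epsilon/6)^2$ to (1). Hence $\sum_l\tau_l^2\le36v^2/\epsilon^2$, and Cauchy–Schwarz gives $\sum_l\tau_l\le6\sqrt3\,v\epsilon^{-3/2}$. □

In our examples, *noise* means independent variables with density $p(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$.

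**Lemma 2.** *Shifting each of $N$ noise variables by a fixed amount of magnitude at most $1/(8\sqrt N)$ changes their joint law by at most $1/4$ in total variation.*

*Proof.* The derivative of $\sqrt p$ has $L^2$ norm $\pi/2$, so a shift by $u$ moves $\sqrt p$ by at most $\pi|u|/2$ in $L^2$. This Hellinger distance dominates total variation, and its square is subadditive over products. The total is at most $\pi/16$. □

## 5. Generalization Bounds

We begin with the guarantee that Section 6 will show to be optimal.

**Theorem 2.** *Consider an attractive templated model and an interval $I$ of length $\sigma\le2$. There is a constant $C$, depending only on $k,\lambda,R,B,Q,r$, for which the following hold.*

*(a) For every $\mathbf w$ and $\epsilon>0$, the set of $t\in I$ with $\operatorname{sd}L(h^{\mathbf w,t},\mathbf Z)>\epsilon$ has measure at most $C\theta/\sqrt{\epsilon^3n}$.*

*(b) For every $\mathbf w$ and $m$,*
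$$\frac1\sigma\int_I\mathbb E|\mathrm{gap}_m(h^{\mathbf w,t})|\,dt\le\frac{C}{\sqrt m}\Big(\frac{\theta^2}{\sigma^2n}\Big)^{1/3}.$$

*(c) With probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ satisfies*
$$\frac1\sigma\int_I|\mathrm{gap}_m(h^{\mathbf w,t})|\,dt\le\frac{C}{\sqrt m}\Big(\frac{\theta^2}{\sigma^2n}\Big)^{1/3}+C\theta\sqrt{\frac{d\ln(2mn)+\ln(1/\delta)}{\sigma^2mn}}.$$
*If the absolute value is moved outside the integral, the first term can be dropped.*

The proof rests on an integrated form of collective stability. One input may move many predictions, but only for a short range of biases. Let $\mathbf q(E,t)$ be the array of probabilities $P(y_i\ge j)$, for $1\le j<k$, under the output distribution for $E(\mathbf y)+t|\mathbf y|$.

**Lemma 3.** *Let $E$ and $E'$ be supermodular. Then $\mathbf q(E,t)$ is nondecreasing in $t$. If changing $y_i$ changes $E'-E$ by at most $c_i$, then*
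$$\int_{\mathbb R}\|\mathbf q(E,t)-\mathbf q(E',t)\|_1\,dt\le2(k-1)\sum_ic_i.$$

*Proof.* Consider marginal inference first. The FKG inequality (Fortuin et al., 1971) says that increasing functions are nonnegatively correlated under the Gibbs distribution of a supermodular energy. Adding an increasing function to such an energy therefore raises $\mathbf q$, and adding a decreasing one lowers it. This proves monotonicity.

Put $E^\pm=E\pm\sum_ic_iy_i$. Both $E^+-E$ and $E^+-E'$ are increasing, and both $E^--E$ and $E^--E'$ are decreasing. So $\mathbf q(E,t)$ and $\mathbf q(E',t)$ lie between $\mathbf q(E^-,t)$ and $\mathbf q(E^+,t)$.

Let $F^\pm(t)$ be the log-partition function of $E^\pm+t|\mathbf y|$. Its derivative is the sum of the entries of $\mathbf q(E^\pm,t)$, so the integrand is at most $(F^+-F^-)'(t)$. The difference $F^+-F^-$ tends to $0$ as $t\to-\infty$, and to $2(k-1)\sum_ic_i$ as $t\to\infty$. The bound follows.

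For MAP inference, let $\mathbf y$ and $\mathbf y'$ be maximizers at $t<t'$. Compare $\mathbf y$ with $\mathbf y\wedge\mathbf y'$ and $\mathbf y'$ with $\mathbf y\vee\mathbf y'$, and add the two inequalities. Supermodularity gives $(t'-t)(|\mathbf y|-|\mathbf y\wedge\mathbf y'|)\le0$, so $\mathbf y\le\mathbf y'$. This proves monotonicity, and it shows that the maximizer is unique for all but finitely many $t$. The marginal bound is unchanged when $E,E',t$ are all multiplied by $\beta>0$. Let $\beta\to\infty$ and apply Fatou's lemma. □

*Proof of Theorem 2.* Fix $\mathbf w$. Let $L(t)=L(h^{\mathbf w,t},\mathbf Z)$, and let $M(t)$ be $1/n$ times the sum of the entries of $\mathbf q$. The 1-norm distance between two predictions is at most twice the distance between their arrays $\mathbf q$. Hence $|L(t')-L(t)|\le2\lambda(M(t')-M(t))$ for $t<t'$. So $L$ is the difference of the nondecreasing functions $L+2\lambda M$ and $2\lambda M$, both with values in $[0,1+2\lambda k]$.

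Changing one input alters at most $Q$ clique potentials, so Lemma 3 applies with $\sum_ic_i\le4rQRB$. Changing one label alters $L(t)$ by at most $1/n$. Thus changing one site moves both $L$ and $M$ by at most $C/n$ in $L^1(I)$. By Theorem 1, Lemma 1 applies to the two rescaled monotone functions with $v=C\theta/\sqrt n$. This proves (a).

For (b), use $\mathbb E|\mathrm{gap}_m|\le\operatorname{sd}L(t)/\sqrt m$ and
$$\frac1\sigma\int_I\operatorname{sd}L(t)\,dt\le\int_0^\infty\min\Big\{1,\frac{C\theta}{\sigma\sqrt{\epsilon^3n}}\Big\}d\epsilon=3\Big(\frac{C\theta}{\sigma\sqrt n}\Big)^{2/3}.$$

For (c), call the left side $\Phi_{\mathbf w}$. Changing one of the $mn$ sites changes it by at most $C/(\sigma mn)$, and (b) bounds its mean. Lemma 3 with $c_i=2QB\|\mathbf w-\mathbf w'\|_2$ gives $|\Phi_{\mathbf w}-\Phi_{\mathbf w'}|\le C\|\mathbf w-\mathbf w'\|_2/\sigma$. The set $\mathcal W$ contains an $(mn)^{-1/2}$-net of size at most $(1+2R\sqrt{mn})^d$. Theorem 1 and a union bound over this net finish the proof. The signed integral has the same Lipschitz properties and has mean zero. □

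## 6. Lower Bounds for Pairwise Models

Fix a symmetric $k\times k$ *table* $A$. An input $x_i\in\mathbb R^k$ lists local label scores, and $b\in\mathbb R^k$ is a shared bias vector. On a graph $G$, the *table model* has energy
$$\sum_i\big(x_i(y_i)+b(y_i)\big)+\sum_{ij\in G}A(y_i,y_j).\tag{2}$$
This is a templated model, and the scalar bias of Section 5 corresponds to $b(y)=ty$. A $(\Delta,U)$-*instance* is a graph of maximum degree at most $\Delta$, together with a distribution that has independent sites and inputs in $[-U,U]^k$. From now on the loss is the Hamming loss, and constants may depend on $A$.

For ordered pairs $p=(a,c)$ and $p'=(a',c')$ of distinct labels, define
$$D(p,p')=A(a,a')+A(c,c')-A(a,c')-A(c,a').$$

**Definition 2.** The table is *additive* if $D\equiv0$, or equivalently if $A(a,c)=u_a+u_c$ for some vector $u$. It is *ordered* if, in some total order of the labels, $D(p,p')\ge0$ whenever $a>c$ and $a'>c'$.

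For an ordered table we number the labels in that order, which makes (2) attractive.

### 6.1. Rigid Graphs

Both constructions force inference to choose between two labelings. A graph has *expansion* $e$ if at least $e|S|$ edges leave every set $S$ containing at most half the nodes. A regular graph has expansion at least half its spectral gap. For every even $\Delta\ge20$ and all large $s$, there is a $\Delta$-regular graph $H_s$ on $s$ nodes whose nontrivial eigenvalues have magnitude at most $\Delta/2$ (Friedman, 2008).

Put $\alpha=1/100$ and $\rho=8k+100(1+\ln k)$. Let $\mathbf a,\mathbf c\in\mathcal Y^N$ differ at every node. Let $B_{\mathbf a}$ and $B_{\mathbf c}$ be the Hamming balls of radius $\alpha N$ around them. For an energy $E$, put $F_{\mathbf a}=\ln\sum_{B_{\mathbf a}}e^E$ for marginal inference and $F_{\mathbf a}=\max_{B_{\mathbf a}}E$ for MAP inference. Define $F_{\mathbf c}$ likewise, and let
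$$\Lambda=F_{\mathbf a}-F_{\mathbf c}.$$

**Lemma 4.** *Take a graph on $N\ge10$ nodes with maximum degree $\Delta$. Suppose that $D((a_i,c_i),(a_j,c_j))\ge D_0>0$ on every edge, and that the expansion is at least $2\rho/D_0$. Define*
$$x_i^0(y)=-\tfrac12\sum_{j\sim i}\big(A(y,a_j)+A(y,c_j)\big)-\big(\rho+4\Delta\max|A|\big)\,\mathbb 1[y\notin\{a_i,c_i\}].$$
*Let $E^0$ be the energy (2) at $\mathbf x^0$ with $b=0$. Let $E=E^0+g$, where changing one label changes $g$ by at most $8k$. Then:*

*(a) $|\Lambda-(g(\mathbf a)-g(\mathbf c))|\le\alpha N$.*

*(b) If $\Lambda\ge10$, the output distribution gives mass at least $1-\alpha$ to $B_{\mathbf a}$. If $\Lambda\le-10$, the same holds for $B_{\mathbf c}$.*

*Proof.* Suppose first that $y_i\in\{a_i,c_i\}$ for all $i$, and encode the choice by $z_i=\pm1$. Edge $ij$ and its two terms in $\mathbf x^0$ contribute a constant plus $D((a_i,c_i),(a_j,c_j))z_iz_j/4$. So $E^0(\mathbf a)=E^0(\mathbf c)$, and every edge with $z_i\ne z_j$ costs at least $D_0/2$. By expansion,
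$$E^0(\mathbf y)\le E^0(\mathbf a)-\rho\operatorname{dist}(\mathbf y,\{\mathbf a,\mathbf c\}).$$
Replacing a label outside $\{a_i,c_i\}$ by $a_i$ raises $E^0$ by at least $\rho$. By the triangle inequality, the display therefore holds for every $\mathbf y$. If $\mathbf y^*$ is the nearer of $\mathbf a$ and $\mathbf c$, we obtain
$$E(\mathbf y)\le E(\mathbf y^*)-100(1+\ln k)\operatorname{dist}(\mathbf y,\mathbf y^*).$$

It follows that $0\le F_{\mathbf a}-E(\mathbf a)\le N\ln(1+k(ek)^{-100})\le\alpha N$, and likewise for $\mathbf c$. This proves (a).

Labelings outside both balls are not maximizers, and their total Gibbs mass is at most $k^N(ek)^{-N}=e^{-N}$. If $\Lambda\ge10$, then $B_{\mathbf c}$ contains no maximizer and has Gibbs mass at most $e^{-10}$. The case $\Lambda\le-10$ is symmetric. This proves (b). □

### 6.2. Ordered Tables

**Theorem 3.** *Let $A$ be ordered and not additive. There are constants $\Delta,U,c,C>0$ with the following property. Let $n\ge C$, $m\ge1$ and $C/\sqrt n\le\sigma\le1$. Put $I=[-\sigma/2,\sigma/2]$, and let $h^t$ be the table model with $b(y)=ty$.*

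*(a) Some $(\Delta,U)$-instance satisfies*
$$\frac1\sigma\int_I\mathbb E|\mathrm{gap}_m(h^t)|\,dt\ge\frac{c}{\sqrt m\,(\sigma^2n)^{1/3}}.$$

*(b) If $C(\sigma^2n)^{-1/3}\le\epsilon\le c$, then some $(\Delta,U)$-instance has $\mathbb E|\mathrm{gap}_1(h^t)|>\epsilon$ on a subset of $I$ of measure at least $c/\sqrt{\epsilon^3n}$.*

*(c) Let $\hat L(t)$ be any estimator computed from the graph and $m$ examples. On some $(\Delta,U)$-instance, the bound in (a) holds with $\hat L(t)-\overline L(h^t)$ in place of the gap.*

*For $k=2$ and $A(y,y')=yy'$, parts (a) and (b) hold with i.i.d. sites.*

The graph consists of $K$ rigid clusters of size $s\approx n/K$. Each cluster flips at a random bias that is uncertain to order $s^{-1/2}$. We place these windows of uncertainty side by side. They fill $I$ when $K\approx\sigma\sqrt s$, that is, when $K\approx(\sigma^2n)^{1/3}$.

To build a cluster, take $\mathbf a\equiv k-1$ and $\mathbf c\equiv0$. By telescoping,
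$$D((k-1,0),(k-1,0))=\sum_{j,j'}D((j+1,j),(j'+1,j'))>0,$$
because the terms are nonnegative and $A$ is not additive. Lemma 4 therefore applies to $H_s$ when its degree is large enough. Give node $i$ the input $x_i^0(y)+\xi_iy$, where $\xi_i$ is noise, and the true label $k-1$.

Fix $b^0\in[-1,1]^k$ and use the bias vector $b^0(y)+ty$. Let $\hat\mu(t)$ be the predicted probability of label $k-1$, averaged over the cluster and over $m$ examples. Let $\mu(t)=\mathbb E\hat\mu(t)$. By Lemma 3, $\mu$ is nondecreasing, with limits $0$ and $1$.

**Lemma 5.** *There is a constant $C_1\ge1$ such that the following holds for large $s$. Put $\omega=C_1/\sqrt s$ and $u=1/(8\sqrt{ms})$. For some $t^*\in[-3,3]$, the window $W=[t^*-2\omega,t^*+2\omega]$ satisfies*
$$\int_W\big(\mu(t+u)-\mu(t)\big)dt\ge0.94u,\qquad\int_W\mathbb E|\hat\mu(t)-\mu(t)|\,dt\ge u/3.$$

*Proof.* For $|t|\le4$, Lemma 4 applies with $g=\sum_i(b^0(y_i)+(\xi_i+t)y_i)$. Part (a) gives
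$$\big|\mathbb E\Lambda(t)/s-\big(b^0(k-1)-b^0(0)+(k-1)t\big)\big|\le\alpha.$$
By continuity, $\mathbb E\Lambda(t^*)=0$ for some $t^*\in[-3,3]$.

The value of $|\mathbf y|$ on $B_{\mathbf a}$ exceeds its value on $B_{\mathbf c}$ by at least $0.98s$. So $\Lambda$ increases in $t$ at rate at least $0.98s$. Changing one $\xi_i$ changes $\Lambda$ by at most $4k$, so $\operatorname{Var}\Lambda=\mathrm O(s)$. For $C_1$ large, Chebyshev's inequality shows that each of the events $\Lambda(t^*+\omega)\ge10$ and $\Lambda(t^*-\omega)\le-10$ has probability at least $1-\alpha$. Lemma 4(b) then gives $\mu(t^*+\omega)\ge0.97$ and $\mu(t^*-\omega)\le0.03$.

Let $J=[t^*-\omega-u,\,t^*+\omega]$. Both $J$ and $J+u$ lie in $W$. Monotonicity gives $\int_J(\mu(t+u)-\mu(t))\,dt\ge0.94u$, which proves the first claim.

Raising $t$ by $u$ has the same effect as raising all $ms$ noise variables by $u$. By Lemma 2, the laws of $\hat\mu(t)$ and $\hat\mu(t+u)$ can be coupled to agree with probability at least $3/4$. Hence
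$$\mathbb E|\hat\mu(t)-\mu(t)|+\mathbb E|\hat\mu(t+u)-\mu(t+u)|\ge\tfrac34\big(\mu(t+u)-\mu(t)\big).$$
Integrating over $J$ proves the second claim. □

*Proof of Theorem 3.* Take $b^0=0$. Let $K$ be an integer with $1\le K\le c_0(\sigma^2n)^{1/3}$, and let $s=\lfloor n/K\rfloor$. Use $K$ disjoint clusters and leave the remaining nodes isolated.

For $c_0$ small, we can choose $K$ points in $[-\sigma/5,\sigma/5]$ at spacing $5\omega$. Adding $o\,y$ to every input of a cluster translates its window by $-o$. We use such bounded offsets to center the windows $W_1,\dots,W_K$ at the chosen points. The windows are then disjoint and lie in $I$.

The gap is a sum of independent centered contributions from the components of the graph. By Jensen's inequality, every cluster $l$ satisfies
$$\mathbb E|\mathrm{gap}_m(h^t)|\ge\frac sn\,\mathbb E|\hat\mu_l(t)-\mu_l(t)|.\tag{3}$$

*Part (a).* Integrate (3) over $W_l$ and sum over $l$. The total is at least $Ksu/(3n)\ge u/6\ge\frac1{48}\sqrt{K/(mn)}$. Take $K$ as large as allowed and divide by $\sigma$.

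*Part (b).* Take $m=1$. The function $\mathbb E|\hat\mu_l-\mu_l|$ is at most $1$. Its integral over $W_l$, a window of length $4C_1/\sqrt s$, is at least $1/(24\sqrt s)$. It is therefore at least $1/(192C_1)$ on a subset of measure at least $1/(48\sqrt s)$. By (3), the expected absolute gap is at least $1/(384C_1K)$ on a set of measure at least $K^{3/2}/(48\sqrt n)$. Take $K=\lfloor1/(400C_1\epsilon)\rfloor$.

*Part (c).* For $\zeta\in\{0,1\}^K$, raise the offset of cluster $l$ by $\zeta_lu$. The risk curve becomes
$$\overline L_\zeta(t)=\overline L_0(t)-\frac sn\sum_l\zeta_l\varphi_l(t),\qquad\varphi_l(t)=\mu_l(t+u)-\mu_l(t)\ge0.$$
Each $\varphi_l$ has integral $u$ over $\mathbb R$. By Lemma 5, truncating every $\varphi_l$ to $W_l$ moves the curve by at most $0.06Ksu/n$ in $L^1$.

On $W_l$, the truncated curve depends only on $\zeta_l$, and its two possible values are at least $0.94su/n$ apart in $L^1$. By Lemma 2, flipping $\zeta_l$ changes the law of the sample by at most $1/4$ in total variation. For uniform $\zeta$, any estimator thus has expected $L^1(W_l)$ distance at least $\frac12\cdot\frac34\cdot0.94su/n$ from the truncated curve. Summing over $l$ and undoing the truncation leaves at least $Ksu/(4n)$. We conclude as in (a).

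*I.i.d. sites.* Let $k=2$ and $A(y,y')=yy'$. Since $H_s$ is regular, $x_i^0$ is the same at every node, and only the offsets break identical distribution. We replace them by extra edges. Absorb $b^0=(0,-1/4)$ into all inputs, including those of the isolated nodes. Fix a matching of size $\lfloor s/2\rfloor$ in the complement of $H_s$, and add its first $j$ edges to the cluster.

The new terms $y_iy_{i'}$ can be included in $g$, so the proof of Lemma 5 still applies. It gives a center $t_j^*$ within $\alpha$ of $1/4-j/s$. One more edge changes $\Lambda$ by at most $1$, and hence moves the center by at most $2/s$. So each chosen point in $[-\sigma/5,\sigma/5]$ is within $2/s\le\omega/2$ of some $t_j^*$. The windows still lie in $I$ and do not overlap, and (a) and (b) follow as before. □

For $m=o(n^{2/3})$, the graph in (a) can be made connected. By Lemma 3, joining its components with $\mathrm O(K)$ edges changes the integrated gap by $\mathrm O(K/n)=o(\sqrt{K/(mn)})$.

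### 6.3. Unordered Tables

When no order exists, two labelings can be tied by a symmetry that no bias can break.

**Theorem 4.** *Suppose that $A$ is not ordered. There are constants $\Delta,U,c>0$ and, for every large $n$, a $(\Delta,U)$-instance on which*
$$\mathbb E|\mathrm{gap}_m|\ge\frac1{17\sqrt m}$$
*for every $m$ and every bias vector $b\in[-1,1]^k$. The bound persists on the same instance if $A$ is replaced by any symmetric table within $c$ of it entrywise.*

Write $\bar p$ for the reversal of a pair $p$. Let $\Gamma$ be the graph on ordered pairs that joins $p$ and $p'$ when $D(p,p')>0$. Reversal is an automorphism of $\Gamma$.

**Lemma 6.** *If $A$ is not ordered, some $p$ is connected to $\bar p$ in $\Gamma$.*

*Proof.* Suppose otherwise. Reversal then matches the components of $\Gamma$ in pairs. Choose one component from each pair, and let $T$ be their union. For $p,p'\in T$ we have $D(p,p')\ge0$, since a negative value would join $p$ to $\bar p'\notin T$.

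Put $\phi(y)=\sum_{(a',c')\in T}(A(y,a')-A(y,c'))$. For $p=(a,c)\in T$,
$$\phi(a)-\phi(c)=\sum_{p'\in T}D(p,p')\ge0,$$
with equality only if $D(p,\cdot)\equiv0$. Sort the labels by $\phi$. Whenever $a>c$ in this order, either $(a,c)\in T$ or $D((a,c),\cdot)\equiv0$. Since $D$ is symmetric, $A$ is ordered, a contradiction. □

*Proof of Theorem 4.* Follow a walk from $p$ to $\bar p$, then its image under reversal, and repeat. This gives pairs $p_j$ with $D(p_j,p_{j+1})>0$ and $p_{j+\nu}=\bar p_j$ for some $\nu$. Tripling $\nu$ if necessary, assume $\nu\ge3$.

Take the node set $\mathbb Z_{2\nu}\times V(H_s)$, of size $N=2\nu s$, and leave fewer than $2\nu$ other nodes isolated. Join $(j,v)$ to $(j+1,v')$ whenever $vv'$ is an edge of $H_s$. If $H_s$ has degree $\Delta_0$, this tensor product has degree $2\Delta_0$ and second eigenvalue $2\Delta_0\cos(\pi/\nu)$. Its expansion can therefore be made as large as we like. Assign $(a_i,c_i)=p_j$ to every node in layer $j$, and choose $\Delta_0$ so that Lemma 4 applies.

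Give node $i$ the true label $a_i$ and the input
$$x_i(y)=x_i^0(y)+\xi_i\,\mathbb 1[y=\min(a_i,c_i)].$$
The noise, the bias and a perturbation of $A$ by at most $1/\Delta_0$ together form a function $g$ allowed by Lemma 4. Rotation by $\nu$ layers preserves the graph and the law of the inputs, and it exchanges $\mathbf a$ with $\mathbf c$. So $\Lambda$ and $-\Lambda$ have the same law.

Let $u=1/(8\sqrt N)$. Shift $\xi_i$ by $u$ if $a_i<c_i$, and by $-u$ otherwise. This raises $E(\mathbf a)-E(\mathbf c)$ by $uN$. It therefore raises $\Lambda$ by at least $(1-2\alpha)uN$, which exceeds $20$ for large $N$. The event $|\Lambda|<10$ thus cannot hold both before and after the shift. By Lemma 2 its two probabilities differ by at most $1/4$, so $\mathbb P\{|\Lambda|<10\}\le5/8$.

By symmetry, each of the events $\Lambda\ge10$ and $\Lambda\le-10$ has probability at least $3/16$. By Lemma 4(b), for large $n$ the loss is at most $3\alpha$ on the first and at least $1-3\alpha$ on the second. Hence $\mathbb E|\mathrm{gap}_1|\ge\frac3{16}\cdot0.94\ge\frac16$. Finally, symmetrization and Khintchine's inequality give $\mathbb E|\mathrm{gap}_m|\ge\mathbb E|\mathrm{gap}_1|/(2\sqrt{2m})$. □

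## 7. Application

We can now classify all symmetric tables. Let $\mathfrak G_A(m,n)$ be the supremum, over $(\Delta,U)$-instances of size $n$, of $\mathbb E|\mathrm{gap}_m|$ averaged over a uniform bias vector $b\in[-1,1]^k$.

**Theorem 5.** *Fix a symmetric table $A$, and fix $\Delta$ and $U$ sufficiently large in terms of $A$. For all large $n$ and all $m\ge1$, under either MAP or marginal inference,*
$$\mathfrak G_A(m,n)=\begin{cases}\Theta(m^{-1/2}n^{-1/2})&\text{if }A\text{ is additive},\\ \Theta(m^{-1/2}n^{-1/3})&\text{if }A\text{ is ordered and not additive},\\ \Theta(m^{-1/2})&\text{otherwise}.\end{cases}$$

*Proof.* If $A$ is additive, each prediction depends only on its own input. The loss is then an average of $mn$ independent bounded terms, which gives the upper bound. For the lower bound, use an edgeless graph with inputs that force probability at least $2/3$ on label $0$. Draw the true labels uniformly from $\{0,1\}$ and apply Khintchine's inequality.

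If $A$ is not ordered, Theorem 4 gives the lower bound. The upper bound holds for any bounded loss.

Suppose that $A$ is ordered and not additive. Every line $b(y)=b^0(y)+ty$ meets the box in an interval of $t$ of length at most $2$. Theorem 2(b) bounds the integral along each line by $\mathrm O(m^{-1/2}n^{-1/3})$, and Fubini's theorem gives the upper bound.

For the lower bound, use the clusters of Section 6.2 with offsets $4\omega l$, for all integers $|l|\le1/\omega$. There are $\Theta(\sqrt s)$ clusters, so we can take $s=\Theta(n^{2/3})$ and isolate the remaining nodes. For each $b^0\in[-\frac12,\frac12]^k$, the windows tile an interval containing $[-\frac12,\frac12]$. Hence $\Omega(\sqrt s)$ of them lie in $|t|\le1/(2k)$. By (3) and Lemma 5, the integral of $\mathbb E|\mathrm{gap}_m|$ over this range is
$$\Omega(\sqrt s\cdot su/n)=\Omega(m^{-1/2}n^{-1/3}).$$
When $b^0$ and $t$ are uniform on these ranges, the vector $b^0(y)+ty$ lies in $[-1,1]^k$ and has density at most $1$. The average over the whole box is therefore at least $2^{-k}$ times the average over $b^0$ and $t$. □

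The cube-root class contains the ferromagnetic Ising table and the penalties $-|y-y'|$ and $-(y-y')^2$. The last class contains the antiferromagnetic Ising table. It also contains the Potts table $J\,\mathbb 1[y=y']$ for every $J>0$ and $k\ge3$, because $D((a,c),(c,e))=-J$ whenever $a>c>e$.

These examples also bear on the remark of London et al. (2013, Section 7) that the entropy gives strong convexity with $\kappa=1$. That modulus is valid on a simplex of distributions. If it were valid on the marginal polytope, their Theorem 3 would give constant collective stability, and the gap would be $\mathrm O(n^{-1/2})$ at every bias. Theorems 3(b) and 4 exclude this. London et al. (2015) study how the modulus depends on the size of the graph.

## 8. Discussion

We have determined, for symmetric pairwise tables, how far generalization from one example extends to exact inference at a random bias. Among the tables that couple the labels, larger examples help in the worst case exactly when the labels can be ordered so that the interaction is attractive. The gain is then $n^{-1/3}$. The average over biases cannot be removed, since Theorem 3(b) exhibits biases with a constant gap.

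The results also separate two uses of randomness in attractive models. Redrawing the bias for every prediction corresponds to the signed integral in Theorem 2(c). For fixed $\sigma$, $d$ and $\theta$, this generalizes at the square-root rate, up to a logarithm. Drawing the bias once and keeping it costs a polynomial factor, and by Theorem 3(c) no estimator of the risk avoids that cost.

Our lower bounds use expanders, real-valued inputs and $\theta=1$. We leave open the optimal exponent on particular families such as planar grids, and the optimal dependence on $\theta$.
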